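# Quantifying the Instability of Deep Neural Networks through Functional Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Relabeling the hidden neurons of a network with widths $d_1,\dots,d_L$ gives $N=d_1!\cdots d_L!$ parameterizations of one function. Any procedure that orders neurons, including training itself, has to choose among them. We determine how stable this choice can be for Gaussian weights. For every fully connected architecture, we find up to absolute constants the least area of the set where the choice jumps. For wide networks this area is $(1+o(1))\sqrt{\log N}$, and the largest probability that two networks with a fixed correlation $\rho$ receive the same ordering is $N^{-(1-\rho)/(1+\rho)+o(1)}$. A single rule attains both optima. The results give a sharp threshold for the sensitivity that symmetry forces on training. Relative initialization noise much larger than $1/\sqrt{\log N}$ prevents every permutation-equivariant algorithm from returning to the same solution with distinct neurons, while some such algorithm withstands all much smaller noise.

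## 1 Introduction

Two training runs of a deep network can reach very different weights even when they start at almost the same point (Kwok et al., 2025). This matters whenever weights are compared or averaged. Differences between runs can often be reduced by reordering hidden neurons (Entezari et al., 2022; Ainsworth et al., 2023), which suggests that functional equivalence is one of their sources.

Shen (2023) measured this redundancy by volume. Sorting the biases in each layer selects one of the $N$ equivalent parameters, so the effective parameter space is a fraction $1/N$ of the whole. Likewise, a solution with distinct neurons has $N$ copies, which multiplies the probability that a random initialization finds it.

Volume cannot tell a good choice of representatives from a bad one, since all choices have the same volume. Whether nearby networks receive nearby representatives depends on the boundary of the chosen set. The same is true of the basins of a training algorithm. In this work, we find how small this boundary can be and how much noise the choice can withstand.

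### 1.1 Related work

Regions of weight space containing one copy of each network go back at least to Chen et al. (1993). Shen (2023) and Deng et al. (2026) use parameter symmetries to bound covering numbers. Şimşek et al. (2021) and Sareen et al. (2026) study the number, connectivity and volume of equivalent minima.

Several obstacles to a stable choice of parameters are known. The map from parameters to functions is not inverse stable (Petersen et al., 2021). Point clouds in dimension at least two have no continuous canonical ordering (Dym et al., 2024). These results do not say how large the discontinuity set must be. Sensitivity of training was documented by Frankle et al. (2020) and Kwok et al. (2025), and Ly and Gong (2025) relate it to chaotic dynamics near invariant subspaces.

The closest mathematical work is the spherical cube of Kindler et al. (2008), a fundamental domain for $\mathbb Z^n$ with surface area $O(\sqrt n)$; see also Alon and Klartag (2009). We borrow its central idea, which builds on Holenstein (2009) and Raz (2011): rounding all coordinates at once by correlated sampling makes their sensitivities add in squares. Without symmetry, Milman and Neeman (2022) found the Gaussian partitions of least area. Bogdanov and Mossel (2011) found the optimal exponent for extracting common random bits from correlated sources.

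### 1.2 Our contributions

1. We determine the least boundary area of a set of representatives for every fully connected architecture, up to absolute constants (Theorem 1).
2. For wide networks of any depth, we obtain the exact leading constant of the area and the exact exponent of the agreement probability. One set attains both (Theorem 2).
3. We derive sharp limits on the stability of equivariant training, with no assumption on the data, activation, loss or training time (Theorem 3). For a standard ReLU target, we deduce that averaging two minimum-norm solutions fails at every width (Corollary 1).

For wide networks, the impossibility bounds are short applications of known Gaussian inequalities. The main work is to show that they can be attained by $N$ permuted copies of one set.

**Table 1.** Sets of representatives for $L\ge2$ hidden layers of width $k\to\infty$. The correlation $\rho<1$ is fixed and $\beta=(1-\rho)/(1+\rho)$.

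| Set | Boundary area | Agreement probability |
|---|---|---|
| Sorted biases (Shen, 2023) | $L\binom k2/\sqrt{2\pi}$ | $N^{-1+o(1)}$ |
| Theorem 2 | $(1+o(1))\sqrt{Lk\log k}$ | $N^{-\beta+o(1)}$ |
| Every set | $\ge(1-o(1))\sqrt{Lk\log k}$ | $\le N^{-\beta}$ |

Section 2 defines the two measures of stability, and Section 3 states the main results. Section 4 treats other architectures, Section 5 treats training, and Section 6 lists limitations. The Appendix contains the proofs.

## 2 Representatives of Functionally Equivalent Networks

Consider a feedforward network with layer sizes $d_0,\dots,d_{L+1}$, coordinatewise activations, and parameters $\theta=(W^{(l)},b^{(l)})_{l=1}^{L+1}\in\mathbb R^{\mathcal S}$. A tuple $g=(P_1,\dots,P_L)$ of permutation matrices acts by
$$g\theta=\big(P_lW^{(l)}P_{l-1}^\top,\ P_lb^{(l)}\big)_{l=1}^{L+1},$$
where $P_0$ and $P_{L+1}$ are identity matrices. The action is orthogonal and preserves the network function. We write $G$ for this group, $e$ for its identity, and $N=d_1!\cdots d_L!$ for its order. We assume $N\ge2$.

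We measure each layer in units of its initialization scale and use the standard Gaussian measure $\gamma$, with density $\varphi$. For $0\le\rho<1$ and independent $X,Z\sim\gamma$, put
$$Y=\rho X+\sqrt{1-\rho^2}\,Z,\qquad \beta=\beta(\rho)=\frac{1-\rho}{1+\rho}.$$
Thus $Y$ is a perturbed copy of $X$, and the relative size of the noise is of order $\sqrt\beta$.

The Gaussian perimeter $\operatorname{Per}(E)$ is the integral of $\varphi$ over the reduced boundary of $E$. It is infinite if $E$ does not have locally finite perimeter. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

**Definition 1 (Set of representatives).** A Borel set $A\subset\mathbb R^{\mathcal S}$ is a set of representatives if its copies $gA$, $g\in G$, partition $\mathbb R^{\mathcal S}$ up to null sets. Its boundary area and agreement probability are
$$\operatorname{Area}(A)=\frac12\sum_{g\in G}\operatorname{Per}(gA),\qquad \operatorname{Stab}_\rho(A)=\mathbb P(X\text{ and }Y\text{ lie in the same copy of }A).$$

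Such a set defines a rule for ordering neurons: apply the permutation that moves the network into $A$. The area measures the walls across which this permutation changes. The agreement probability is the chance that $X$ and $Y$ receive the same permutation.

**Example 1 (Sorting).** Let $A$ consist of the networks with decreasing biases in every hidden layer. The walls are the hyperplanes $b^{(l)}_i=b^{(l)}_j$, so
$$\operatorname{Area}(A)=\frac1{\sqrt{2\pi}}\sum_{l=1}^L\binom{d_l}{2}.$$
The density of two $\rho$-correlated standard Gaussians is at most $2/\sqrt{1-\rho^2}$ times that of two independent $\mathcal N(0,2)$ variables. Hence
$$\operatorname{Stab}_\rho(A)\le N^{-1}\big(2/\sqrt{1-\rho^2}\big)^{d_1+\dots+d_L}.$$
For fixed $\rho$ and growing widths, sorting has the same exponent as guessing a permutation at random.

**Example 2 (Basins of training).** Suppose an algorithm commutes with $G$ and almost surely converges to one of the $N$ distinct copies of $\theta^*$. Then the initializations that lead to $\theta^*$ itself form a set of representatives.

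The following bounds use only that the copies of $A$ form a partition into $N$ parts of equal measure.

**Proposition 1.** Every set of representatives satisfies
$$1-\sqrt{8\beta/\pi}\,\operatorname{Area}(A)\ \le\ \operatorname{Stab}_\rho(A)\ \le\ N^{-\beta},\qquad \operatorname{Area}(A)\ge \frac{1}{\sqrt2}\,\mathbb E\max_{i\le N}Z_i,$$
where $Z_1,\dots,Z_N$ are independent standard Gaussians. The last bound is at least $C^{-1}\sqrt{\log N}$, and it equals $(1-o(1))\sqrt{\log N}$ as $N\to\infty$.

## 3 Optimal Stability of Representatives

Each neuron in layer $l$ is attached to $D_l=d_{l-1}+d_{l+1}+1\ge3$ parameters: its bias, its incoming weights and its outgoing weights. Let $n_l=d_lD_l$.

### 3.1 General Feed-Forward Neural Networks

**Theorem 1 (Least area for every architecture).** Let
$$\mathcal E=\sum_{l=1}^L n_l\Big((d_l!)^{2/n_l}-1\Big).$$
For every depth and all layer sizes,
$$C^{-1}\sqrt{\mathcal E}\ \le\ \inf_A\operatorname{Area}(A)\ \le\ C\sqrt{\mathcal E},$$
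where the infimum runs over all sets of representatives.

A layer with $D_l\ge\log d_l$ contributes order $\log d_l!$ to $\mathcal E$. When $D_l$ is much smaller, its neurons are crowded into a low-dimensional space and are harder to tell apart.

For example, a shallow network with fixed $D_1=D$ and width $k$ has least area of order $k^{1/2+1/D}$. This is also the answer for ordering a Gaussian cloud of $k$ points in $\mathbb R^D$. In three dimensions the optimum is of order $k^{5/6}$, whereas sorting gives $k^2$.

### 3.2 Wide Feed-Forward Neural Networks

Consider a sequence of architectures with
$$\min_{1\le l\le L}d_l\to\infty,\qquad \min_{1\le l\le L}\frac{D_l}{\log d_l}\to\infty.\tag{W}$$
The depth may vary arbitrarily. Condition (W) holds for $L\ge2$ hidden layers of a common growing width, whatever the input dimension.

**Theorem 2 (Sharp asymptotics).** Assume (W), and let $t\to\infty$ arbitrarily slowly along the sequence. There are sets of representatives $A$, not depending on $\rho$, such that
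$$\operatorname{Area}(A)=(1+o(1))\sqrt{\log N}$$
and, uniformly over all $\rho$ with $\beta(\rho)\log N\ge t$,
$$\operatorname{Stab}_\rho(A)=N^{-(1+o(1))\frac{1-\rho}{1+\rho}}.$$
Moreover, $\operatorname{Stab}_\rho(A)\to1$ whenever $\beta(\rho)\log N\to0$.

By Proposition 1, both the constant and the exponent are optimal. The critical relative noise is therefore of order $(\sum_l d_l\log d_l)^{-1/2}$. Theorem 1 shows that the second condition in (W) cannot simply be dropped.

The construction gives each neuron a random *tag*, which identifies it within its layer. The law of a tag can be made to depend on the weights with Fisher information only $(2+o(1))\log d_l$. We draw the tags of the whole network at once, using a Poisson process shared by all networks, and read the ordering from them. The area is then controlled by the square root of the total Fisher information. An analytic continuation argument carries optimality from small noise to all noise levels.

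### 3.3 Comparison with existing results

Theorem 1 makes the impossibility of continuous ordering (Dym et al., 2024) quantitative, with matching bounds in all dimensions $D\ge3$. It is an analogue of the theorem of Kindler et al. (2008) for a group that has fixed points and whose factors act on shared coordinates.

Theorem 2 also determines the leading constant. The optimal partition of Milman and Neeman (2022) uses $N-1$ dimensions and need not respect a prescribed symmetry. Theorem 2 matches its area asymptotically in only $\mathcal S$ dimensions, with cells that are permuted copies of one another.

## 4 Extension to Other Architectures

The sharp result needs only groups of exchangeable units that can be ordered one group after another.

**Proposition 2.** Let $G=G_1\times\dots\times G_L$ act orthogonally on $\mathbb R^{\mathcal S}$, where $G_l$ is the group of permutations, or of signed permutations, of $k_l$ units. Suppose these units own disjoint blocks of $D_l$ coordinates each. Suppose also that every $g$ whose first $l-1$ components are trivial acts on these blocks by $g_l$. If $\min_l k_l\to\infty$ and $\min_l D_l/\log k_l\to\infty$, then Proposition 1 and Theorem 2 hold with $N=|G|$.

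**Example 3 (Sign flips).** For an odd activation such as tanh, use signed permutations. The block of a neuron is its bias together with its incoming weights.

**Example 4 (Convolutional networks).** The units are channels, and the block of a channel is its filter.

**Example 5 (Residual and attention-based networks).** The units are the hidden neurons of each residual branch and the heads of each attention layer. Their blocks are the incoming weights and the query matrices, respectively.

## 5 Implications for Optimization

A training algorithm is a Borel map $T$ from the standardized initialization to the final parameter. It is *equivariant* if $T(gx)=gT(x)$ for all $g\in G$.

With the data and minibatch order fixed, gradient descent, momentum and Adam are equivariant, with or without weight decay. So are their limits, if we set $T(x)=0$ when no limit exists. The map $T$ may begin by applying a common function to the entries of each weight matrix or bias vector, so uniform weights and zero biases are covered. Randomness attached to particular neurons, such as a fixed dropout mask, is excluded.

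**Theorem 3 (Sensitivity forced by symmetry).** Let $T$ be equivariant.

(i) Let $\mathcal B_1,\mathcal B_2,\dots$ be countably many disjoint Borel sets that $G$ permutes, each having at least $N^*\ge2$ distinct copies. Then
$$\mathbb P\big(T(X)\text{ and }T(Y)\text{ lie in the same }\mathcal B_j\big)\le (N^*)^{-\beta}.$$
Also, with $\Phi$ the standard normal distribution function,
$$\mathbb P\big(T\text{ maps the open ball of radius }r\text{ about }X\text{ into one }\mathcal B_j\big)\le e^{-r\,\Phi^{-1}(1-1/N^*)}.$$

(ii) Classify the neurons of a layer measurably into countably many types, according to the functions they compute. Suppose that, after training, each type occupies at most a fraction $1/k$ of the layer in expectation. Then the expected fraction of positions having the same type in $T(X)$ and $T(Y)$ is at most $k^{-\beta}$, whatever the width.

(iii) Assume (W), and let $\theta^*$ have $N$ distinct copies. Some equivariant $T$ almost surely returns a copy of $\theta^*$ and satisfies $\mathbb P(T(X)=T(Y))=\operatorname{Stab}_\rho(A)$ for all $\rho$, with $A$ as in Theorem 2.

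In (i), the sets may be small neighborhoods of the copies of one solution, which is the setting of Shen (2023, Theorem 3). They may also be all strict local minima with distinct neurons. The multiplicity that raises the probability of finding a solution thus also lowers the probability of finding it twice. For ten layers of width 1000 and $N^*=N$, a 3% perturbation leaves an agreement probability below $2\times10^{-6}$. Part (iii) shows that the exponent is optimal among equivariant algorithms.

With spare neurons, the copies of a minimum can become connected (Şimşek et al., 2021). Sensitivity can still be visible in the loss, as the next result shows.

**Corollary 1 (Weight averaging).** Let $f^*(x)=\sum_{i=1}^k\max(x_i,0)$, with standard Gaussian inputs in $\mathbb R^k$. Consider a shallow ReLU network of any width at least $k$. Suppose an equivariant $T$ almost surely returns a parameter of least Euclidean norm among those realizing $f^*$. Then $\bar\theta=(T(X)+T(Y))/2$ satisfies
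$$\mathbb E\,\|f(\cdot;\bar\theta)-f^*\|_{L^2}\ \ge\ \sqrt{\frac{k}{4\pi}}\left(1-\sqrt{\frac{1+k^{-\beta}}2}\right).$$

For fixed $\rho<1$ and large $k$, this error is a constant fraction of the standard deviation of $f^*$.

## 6 Conclusion

We determined how stably one can choose among the permuted copies of a network. The least boundary area is known up to constants for every fully connected architecture. For wide networks, $\log(d_1!\cdots d_L!)$ governs the exact leading terms of both the area and the agreement exponent.

Three limitations remain. We have no polynomial-time implementation of the optimal rule. We do not determine the optimal agreement probability when $\beta\log N$ tends to a positive constant. Finally, the algorithm in Theorem 3(iii) is artificial, and practical optimizers may be more sensitive than symmetry requires.

# Appendix

Section A proves the main results, using the constructions of Section B. We use the standard slicing, coarea and lower semicontinuity properties of perimeter (Ambrosio et al., 2000), and the following published inequalities. The operator $U_z$ multiplies the Hermite component of degree $j$ by $z^j$, and $h\in L^2(\gamma)$ is real.

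- **(F1)** (Nelson, 1973). $\mathbb E[h(X)h(Y)]=\langle h,U_\rho h\rangle\le\|h\|_{1+\rho}^2$. By Hölder's inequality, this is at most $\|h\|_2^2\,\gamma(h\ne0)^\beta$.
- **(F2)** (Beckner, 1975). For $-1\le y\le1$, $|\langle h,U_{iy}h\rangle|\le\|h\|_{1+y^2}^2$.
- **(F3)** (Ledoux, 1994). $\mathbb P(X\in E,\ Y\notin E)\le\operatorname{Per}(E)\arccos(\rho)/\sqrt{2\pi}$.
- **(F4)** (Milman and Neeman, 2022). For $n\ge N$, among partitions of $\mathbb R^n$ into $N$ sets of equal Gaussian measure, total perimeter is minimized by the cells $\{z:z_i=\max_{j\le N}z_j\}$.
- **(F5)** (Borell, 1975). The $r$-neighborhood of $E$ has Gaussian measure at least $\Phi(\Phi^{-1}(\gamma(E))+r)$.

## A Proofs of the Main Results

### A.1 Proof of Proposition 1

Since $\gamma(A)=1/N$, (F1) gives $\operatorname{Stab}_\rho(A)=N\,\mathbb P(X,Y\in A)\le N^{-\beta}$. For the lower bound, sum (F3) over the copies and use $\arccos\rho=2\arctan\sqrt\beta\le2\sqrt\beta$.

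Taking products with $\mathbb R^N$ changes neither measures nor perimeters, so (F4) applies. Its cell $E_i$ has outer normals $(e_j-e_i)/\sqrt2$. Gaussian integration by parts gives $\mathbb E[Z_i1_{E_i}]=\operatorname{Per}(E_i)/\sqrt2$. Summing over $i$ proves the area bound. The stated estimates for a Gaussian maximum are standard. ∎

### A.2 Proof of Theorem 1

Lemmas 1 and 4 give a random set of representatives with expected area at most $C\sqrt{\mathcal E}$. This proves the upper bound. For the lower bound, let $\operatorname{Per}(A)<\infty$ and put $y_l=(d_l!)^{1/n_l}$.

**Step 1.** Let $V_l\cong\mathbb R^{n_l}$ be the space of the coordinates $(W^{(l)},b^{(l)},W^{(l+1)})$, with orthogonal projection $\pi_l$. Let $\nu$ be the unit normal of $A$, and set $A_w=\{v\in V_l:(v,w)\in A\}$. By slicing,
$$a_l:=\int_{\partial^*A}|\pi_l\nu|\,\varphi=\int\operatorname{Per}(A_w)\,d\gamma(w).$$
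Each coordinate belongs to at most two of the $V_l$. Minkowski's inequality therefore gives
$$\Big(\sum_l a_l^2\Big)^{1/2}\le\sqrt2\operatorname{Per}(A).\tag{1}$$

**Step 2.** Fix $l$, write $n=n_l$, and let $B_r\subset V_l$ be the centered ball of radius $r$. Permutations of layer $l$ move only the coordinates in $V_l$. For almost every $w$, the $d_l!$ copies of $A_w$ are disjoint up to null sets, so $|A_w\cap B_r|\le|B_r|/d_l!$. By the Euclidean isoperimetric inequality, the Euclidean perimeter of $A_w\cap B_r$ is at least $(ny_l/r)|A_w\cap B_r|$.

These sets are the superlevel sets of $\varphi1_{A_w}$. Write $\varphi(v)=\int_{|v|}^\infty\omega(r)\,dr$, where $\omega(r)=r(2\pi)^{-n/2}e^{-r^2/2}$. The product rule and the coarea formula give
$$\operatorname{Per}(A_w)+\int_{A_w}|v|\,d\gamma\ \ge\ y_l\int_0^\infty\frac nr|A_w\cap B_r|\,\omega(r)\,dr=y_l\int_{A_w}h\,d\gamma,$$
where $h(v)=\varphi(v)^{-1}\int_{|v|}^\infty(n/r)\,\omega(r)\,dr$. Since $n|B_r|/r$ is the surface area of $B_r$, we have $\mathbb Eh=\mathbb E|v|$.

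Radial functions of $\pi_l\theta$ are $G$-invariant, so their integrals over $A$ are $1/N$ times their means. Integrating over $w$ yields
$$Na_l\ge(y_l-1)\,\mathbb E|v|\ge(y_l-1)\sqrt{2n_l/\pi}.$$

**Step 3.** By (1), $\sum_ln_l(y_l-1)^2\le C\operatorname{Area}(A)^2$. By Proposition 1, $\sum_ln_l\log y_l=\log N\le C\operatorname{Area}(A)^2$. Finally, $y^2-1\le C((y-1)^2+\log y)$ for all $y\ge1$. ∎

### A.3 Proof of Theorem 2

We use only that $N\to\infty$ and that there is a separating certificate of cost $I\le(2+o(1))\log N$, as provided by Lemma 4. For a set of representatives $A$, put
$$F(z)=N\langle1_A,U_z1_A\rangle=\sum_{j\ge0}w_jz^j .$$
Here $w_j\ge0$, $\sum_jw_j=1$, and $F(\rho)=\operatorname{Stab}_\rho(A)$. Note that $\beta(e^{-\tau})=\tanh(\tau/2)$.

**Step 1. Fixing the randomness.** Take the random set from Lemma 1. There is a positive $\epsilon\to0$ such that its area is almost surely at least $(1-\epsilon)\sqrt{\log N}$ and has mean at most $(1+\epsilon)\sqrt{\log N}$. By Markov's inequality, the area exceeds $(1+\sqrt\epsilon)\sqrt{\log N}$ with probability at most $2\sqrt\epsilon$.

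Decreasing $t$ only strengthens the theorem, so assume $t\le\min\{\tfrac14\log(1/\epsilon),\sqrt{\log N}\}$. Put $\tau_*=2t/\log N$, which tends to zero. Lemma 1 with $K=t^{1/3}$ gives $\mathbb EF(e^{-\tau_*})\ge b$ for some $b=e^{-(1+o(1))t}$.

Since $F\le1$ on $[0,1]$, the event $F(e^{-\tau_*})\ge b/2$ has probability at least $b/2$. Eventually $b/2>2\sqrt\epsilon$, so we can fix an outcome that satisfies both this bound and the area bound. The area statement and the last assertion of the theorem now follow from Proposition 1.

**Step 2. Small noise.** By Jensen's inequality, uniformly over $\tau\ge\tau_*$,
$$F(e^{-\tau})\ge F(e^{-\tau_*})^{\tau/\tau_*}\ge N^{-(1+o(1))\tau/2}.\tag{2}$$

**Step 3. Fixed noise.** On the half-disk $\mathbb D^+=\{|z|<1,\ \operatorname{Re}z>0\}$, consider the subharmonic function
$$u(z)=\frac{\log|F(z)|}{\log N}+\operatorname{Re}\frac{1-z}{1+z}.$$
On the circular part of the boundary, $|F|\le1$ and the second term vanishes. On the imaginary axis, (F2) gives $|F(iy)|\le N^{-(1-y^2)/(1+y^2)}$, and the second term equals $(1-y^2)/(1+y^2)$. Hence $u\le0$ on the whole boundary.

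Fix $\rho_0\in(0,1)$ and $\delta>0$. Suppose that $u(\rho_0)\le-2\delta$ along a subsequence. Choose a closed disk $\Delta\subset\mathbb D^+\cap\{|z|\le\rho_0\}$ on which $\operatorname{Re}\frac{1-z}{1+z}\le\beta(\rho_0)+\delta$. The coefficients of $F$ are nonnegative, so $|F|\le F(\rho_0)$ on $\Delta$. Thus $u\le-\delta$ there.

Let $h$ be harmonic on $\mathbb D^+\setminus\Delta$, equal to $1$ on $\partial\Delta$ and to $0$ on $\partial\mathbb D^+$. The maximum principle gives $u\le-\delta h$. By Hopf's lemma at $z=1$, we have $h(e^{-\tau})\ge c\tau$ for small $\tau$, where $c>0$ depends only on $\Delta$. On the other hand, (2) shows that for each fixed $\tau>0$,
$$\liminf u(e^{-\tau})\ge\tanh(\tau/2)-\tau/2\ge-\tau^3/24 .$$
These bounds are incompatible for small $\tau$. Together with Proposition 1, this proves $\log F(\rho_0)/\log N\to-\beta(\rho_0)$.

**Step 4. Uniformity.** The functions $\log F/\log N$ are monotone and equal $-\beta$ at $0$ and $1$. Their limit is continuous, so they converge uniformly on $[0,1]$. This proves the claim for $\rho\le e^{-\tau_0}$, for each fixed $\tau_0>0$.

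Any remaining $\rho=e^{-\tau}$ with $\beta\log N\ge t$ has $\tau_*\le\tau\le\tau_0$. For these, (2) gives the exponent $\beta$ up to a factor $(1+o(1))(\tau_0/2)/\tanh(\tau_0/2)$. Let $\tau_0\to0$. ∎

### A.4 Proof of Proposition 2

Give each unit the tag of Lemma 3, computed from the blocks of its group, and take the product of all tags. The cost is at most $(2+o(1))\sum_lk_l\log k_l=(2+o(1))\log|G|$.

If $g\ne e$, let $l$ be the first index with $g_l$ nontrivial. Then $g$ acts on the blocks of group $l$ by a nontrivial signed permutation. Some tag of $\theta$ therefore has support disjoint from the corresponding tag of $g\theta$. The certificate is separating, and Sections A.1 and A.3 apply unchanged. ∎

### A.5 Proof of Theorem 3

(i) The sets $E_j=T^{-1}(\mathcal B_j)$ are disjoint. Each has at least $N^*$ disjoint copies of equal measure, so $\gamma(E_j)\le1/N^*$. By (F1), the first probability is at most $\sum_j\gamma(E_j)^{1+\beta}\le(N^*)^{-\beta}$.

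Next write $\gamma(E_j)=\Phi(-a_j)$, so that $a_j\ge\Phi^{-1}(1-1/N^*)\ge0$. By (F5), the points whose $r$-ball lies in $E_j$ have measure at most $\Phi(-a_j-r)\le e^{-ra_j}\Phi(-a_j)$. Sum over $j$.

(ii) By equivariance, the probability $p_a$ that a position receives type $a$ is the same for all positions. Thus $p_a\le1/k$. By (F1), each position keeps its type with probability at most $\sum_ap_a^{1+\beta}\le k^{-\beta}$.

(iii) Set $T=g\theta^*$ on $gA$, and set $T=0$ on the invariant null set where this is ambiguous or undefined. ∎

### A.6 Proof of Corollary 1

Write $f(x;\theta)=\sum_ja_j\max(w_j\cdot x+b_j,0)+c$, and let $W$ have rows $w_j$. Put $Q(x)=|x|^2-k$, so that $\|Q\|_{L^2}=\sqrt{2k}$. For $w\neq0$, Gaussian integration by parts gives $\mathbb E[Q\max(w\cdot x+b,0)]=|w|\,\varphi(b/|w|)$. Hence
$$\mathbb E[Qf^*]=\frac k{\sqrt{2\pi}},\qquad \mathbb E[Qf(\cdot;\theta)]\le\frac{|a|\,\|W\|_F}{\sqrt{2\pi}}.\tag{3}$$

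Every exact fit therefore has $|\theta|^2\ge2k$, and the defining formula of $f^*$ attains this value. Equality forces $b_j=c=0$ and $a_j=|w_j|$. All summands are then convex, so their kinks cannot cancel, and each $w_j$ is a multiple of a coordinate vector. Evaluating at $\pm e_i$ shows that these multiples are nonnegative and that $\sum_jW_{ji}^2=1$.

Let $W$ and $W'$ come from the two runs. The probability $p_i=\mathbb P(W_{ji}\ne0)$ does not depend on $j$, and $\sum_ip_i\le1$. By (F1) and concavity,
$$\mathbb E\langle W,W'\rangle\le\sum_{i,j}\mathbb E[W_{ji}^2]\,p_i^\beta=\sum_ip_i^\beta\le k^{1-\beta}.$$
The averaged parameters thus satisfy $\mathbb E\|\bar W\|_F\le\sqrt{k(1+k^{-\beta})/2}$ and $|\bar a|\le\sqrt k$. Apply (3) to $\bar\theta$, and use the Cauchy–Schwarz inequality for $\mathbb E[Q(f^*-f(\cdot;\bar\theta))]$. ∎

## B Supporting Lemmas

### B.1 From certificates to representatives

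Let $G$ be any group of $N$ orthogonal maps of $\mathbb R^n$. The *support* of a density means the set where it is positive.

**Definition 2 (Certificate).** Let $\Omega\subset\mathbb R^n$ be open, with a complement of zero $(n-1)$-dimensional Hausdorff measure. A certificate is a family of probability densities $\kappa_x$, $x\in\Omega$, on a Euclidean space $\mathbb M$. We require that $\kappa_x(\mu)$ is jointly continuous, and that $x\mapsto f_x=\sqrt{\kappa_x}$ is locally Lipschitz into $L^2(\mathbb M)$. Its *cost* is the mean Fisher information
$$I=4\,\mathbb E\|\nabla f_X\|^2,\qquad \|\nabla f_x\|^2=\sum_j\|\partial_jf_x\|_{L^2}^2.$$
It is *separating* if $\Omega$ is invariant and $\kappa_x\kappa_{gx}\equiv0$ for all $x\in\Omega$ and $g\ne e$.

The derivatives exist almost everywhere by Rademacher's theorem for Hilbert-valued maps. A domain can always be made invariant by intersecting its copies.

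Costs add under tensor products, even when the factors depend on the same coordinates. Indeed, $\langle f_x,\partial_jf_x\rangle=0$ removes all cross terms. Composition with a linear map having orthonormal rows preserves the cost.

**Lemma 1.** A separating certificate of cost $I<\infty$ yields a random set of representatives $A$ such that, for all $\tau,K>0$,
$$\mathbb E\operatorname{Area}(A)\le\sqrt{I/2},\qquad \mathbb E\operatorname{Stab}_{e^{-\tau}}(A)\ge\frac12\exp\Big(-K-\big(1+\pi^2/K^2\big)\frac{\tau I}4\Big).$$

*Proof.* **Step 1. Construction.** We use the Poisson coupling (Li and El Gamal, 2018; Angel and Spinka, 2019). Let $(\mu_j,t_j)$ be a Poisson process with Lebesgue intensity on $\mathbb M\times(0,\infty)$. The *winner* for a density $p$ is the point minimizing $t_j/p(\mu_j)$. Almost surely it exists and is unique, and its location has density $p$.

The density $p_x=N^{-1}\sum_g\kappa_{gx}$ depends only on the orbit of $x$. At the location $\mu$ of its winner, exactly one $g$ satisfies $\kappa_{gx}(\mu)>0$. Call this element the label $g(x)$. Then $g(hx)=g(x)h^{-1}$. By Fubini's theorem, $A=\{x:g(x)=e\}$ is almost surely a set of representatives. Two points lie in the same copy exactly when their labels agree.

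By the Mecke formula, two densities $p,q$ have a common winner located in a set $E\subset\{pq>0\}$ with probability
$$\int_E\frac{d\mu}{M(\mu)},\qquad M(\mu)=\int\max\Big\{\frac{p(\nu)}{p(\mu)},\frac{q(\nu)}{q(\mu)}\Big\}\,d\nu.\tag{4}$$

**Step 2. Agreement.** We have $M\le2/\min(p,q)$. Apply (4) to $p_x,p_y$ on the disjoint sets $\{\kappa_{gx}\kappa_{gy}>0\}$. The labels of $x$ and $y$ then agree with probability at least $(2N)^{-1}\sum_g\int\min(\kappa_{gx},\kappa_{gy})$. The law of $(X,Y)$ is $G$-invariant, so
$$\mathbb E\operatorname{Stab}_\rho(A)\ge\tfrac12\,\mathbb E\int\min(\kappa_X,\kappa_Y).\tag{5}$$

We now localize the values of $f_x$, as in the IMS formula (Simon, 1983). Let $\chi(s)=\sqrt{2/K}\cos(\pi s/K)$ for $|s|\le K/2$, and let $\chi=0$ elsewhere. Define $\Psi:[0,\infty)\to L^2(\mathbb R)$ by $\Psi(0)=0$ and $\Psi(a)=a\,\chi(\log a-\cdot)$. Then
$$\|\Psi(a)\|=a,\qquad\|\Psi'(a)\|^2=1+\pi^2/K^2,\qquad\langle\Psi(a),\Psi(b)\rangle\le e^K\min(a^2,b^2).$$
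The last inequality holds because the inner product is at most $ab$ and vanishes unless $|\log(a/b)|\le K$.

Thus $H_x=\Psi\circ f_x$ is a unit vector in $L^2(\mathbb M\times\mathbb R)$, with $\mathbb E\|\nabla H_X\|^2\le(1+\pi^2/K^2)I/4$. Almost every line parallel to an axis lies in $\Omega$, so $H$ belongs to the Gaussian Sobolev space. Let $v_j$ be the squared norm of its Hermite component of degree $j$. Then $\sum v_j=1$ and $\sum jv_j=\mathbb E\|\nabla H_X\|^2$. For $\rho=e^{-\tau}$, Jensen's inequality gives
$$e^K\,\mathbb E\int\min(\kappa_X,\kappa_Y)\ge\mathbb E\langle H_X,H_Y\rangle=\sum_jv_je^{-j\tau}\ge e^{-\tau\mathbb E\|\nabla H_X\|^2}.$$
With (5), this proves the agreement bound.

**Step 3. Local disagreement.** Put $\varepsilon(\mu)=\int(p(\mu)q(\nu)-q(\mu)p(\nu))_+\,d\nu$. Where $pq>0$, we have $M=1/p+\varepsilon/(pq)$ and $qM\ge1$. Hence $p-1/M=\varepsilon/(qM)\le\varepsilon$. Where $q=0$, we have $\varepsilon=p$. By (4), the winners differ with probability at most
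$$\int\varepsilon=\tfrac12\|p\otimes q-q\otimes p\|_1.\tag{6}$$
The probability that $x$ and $y$ have the same winner but different labels is at most
$$\frac1N\sum_g\int\kappa_{gx}1\{\kappa_{gy}=0\}\le\frac1N\sum_g\|f_{gx}-f_{gy}\|^2,\tag{7}$$
which is locally $O(|x-y|^2)$.

By the triangle inequality in $\ell^2(G)$, the right side of (7) also bounds $\|\sqrt{p_x}-\sqrt{p_y}\|^2$. Therefore $\sqrt{p_x}$ is locally Lipschitz, and $J(x)=4\|\nabla\sqrt{p_x}\|^2$ has mean at most $I$. For almost every $x$, the map $x\mapsto p_x$ is differentiable in $L^1$. Its gradient has the form $p_x\zeta$, where $\int p_x\zeta=0$ and $\int p_x|\zeta|^2\le J(x)$.

Let $\delta(x,y)$ be the probability that the labels differ. By (6) and (7), $\delta(x,y)/|x-y|$ is locally bounded. Moreover, for almost every $x$ and every $z$,
$$\limsup_{s\downarrow0}\frac{\delta(x,x+sz)}s\le\tfrac12\,\mathbb E\,|\langle z,\zeta(\mu)-\zeta(\nu)\rangle|,$$
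where $\mu,\nu$ are independent with density $p_x$. Average over $z$ uniform on the unit sphere, and put $c_n=\mathbb E|z_1|$. By the Cauchy–Schwarz inequality, the right side has mean at most $c_n\sqrt{J(x)/2}$.

**Step 4. Area.** Let $O$ be open with compact closure in $\Omega$. For every Borel set $E$, lower semicontinuity of directional variation gives
$$c_n\operatorname{Per}(E;O)\le\liminf_{s\downarrow0}\frac1s\,\mathbb E_z\int_O|1_E(x+sz)-1_E(x)|\,d\gamma(x).$$
Sum over $E=gA$, divide by two, and take expectations. Fatou's lemma and Step 3, including its local bound, show that the expected area inside $O$ is at most $\mathbb E\sqrt{J(X)/2}\le\sqrt{I/2}$. Let $O$ increase to $\Omega$. Almost every line parallel to an axis avoids $\Omega^c$, so this set adds no perimeter. ∎

### B.2 Tags for one layer

Let $v=(v_1,\dots,v_k)\in(\mathbb R^D)^k$, with $k\ge2$ and $D\ge3$. A *tag* for position $i$ is a certificate $\kappa_v$ such that $\kappa_v\kappa_{v'}\equiv0$ whenever $v'$ is a rearrangement of $v$ with $v'_i\ne v_i$.

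We use two standard tail bounds, valid for $0<x\le1$ and independent uniform unit vectors $u,u'\in\mathbb R^D$:
$$\mathbb P(\chi_D^2\le Dx)\le(xe^{1-x})^{D/2},\qquad\mathbb P(|\langle u,u'\rangle|\ge x)\le(1-x^2)^{(D-1)/2}.\tag{8}$$

**Lemma 2.** Each position has a tag of cost at most $CDk^{2/D}$.

*Proof.* Let $\Omega$ consist of the configurations of distinct points, and put $r=\frac12\min_{j\ne i}|v_i-v_j|$. Let $\psi$ be the multiple of $(1-|z|)_+$ with unit $L^2(\mathbb R^D)$ norm. Define
$$f_v(\mu)=r^{-D/2}\,\psi\big((\mu-v_i)/r\big).$$
Different points of one configuration give disjoint open balls, so $f_v^2$ is a tag.

Integration in polar coordinates gives $\|\nabla\psi\|^2=(D+1)(D+2)/2$. The gradient of $f_v$ with respect to the center has norm $\|\nabla\psi\|/r$. Its derivative with respect to $r$ has norm at most $(D/2+\|\nabla\psi\|)/r$. Since $|\nabla r|\le1$, we obtain $\|\nabla f_v\|^2\le CD^2/r^2$.

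Put $\lambda_0=ek^{2/D}/(2D)$. By (8) and a union bound, $\mathbb P((2r)^{-2}\ge\lambda)\le(\lambda_0/\lambda)^{D/2}$. Thus $\mathbb E(2r)^{-2}\le\lambda_0D/(D-2)\le3\lambda_0$, which proves the claim. ∎

**Lemma 3.** If $k\to\infty$ and $D/\log k\to\infty$, each position has a tag of cost at most $(2+o(1))\log k$. Its defining property also holds for signed rearrangements.

*Proof.* **Step 1. Construction.** Let $\Omega$ consist of the configurations of pairwise linearly independent vectors. Its complement has codimension $D-1\ge2$. Put
$$u_j=\frac{v_j}{|v_j|},\quad m=\min_j|v_j|,\quad c=\max_{j\ne j'}|\langle u_j,u_{j'}\rangle|,\quad R=\sqrt{2\log(8k)}+2,\quad s=\frac R{1-c}.$$
Define a cutoff and a density on $\mathbb R^D$ by
$$w(\mu)=\min\Big\{1,\Big(\langle\mu,u_i\rangle-\max_{j\ne i}|\langle\mu,u_j\rangle|\Big)_+\Big\},\qquad\kappa_v(\mu)=\frac{\varphi(\mu-su_i)\,w(\mu)^2}{\mathcal Z},$$
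where $\mathcal Z$ is the normalizing constant. On the support of $\kappa_v$, the vector $u_i$ is the unique maximizer of $\langle\mu,\cdot\rangle$ among all $\pm u_j$. This gives the tag property, including signs.

Write $\mu=su_i+\xi$, with $\xi$ standard Gaussian. The expression inside the positive part is at least $R+\langle\xi,u_i\rangle-\max_{j\ne i}|\langle\xi,u_j\rangle|$. Hence $w=1$ when $\langle\xi,u_i\rangle\ge-1$ and this maximum is at most $R-2$. A union bound gives $\mathcal Z\ge1-0.16-1/8>1/2$.

**Step 2. The derivative.** Almost everywhere, the gradients in $v$, with $\mu$ fixed, satisfy
$$|\nabla s|\le\frac{\sqrt2\,s}{(1-c)m},\qquad|\nabla w|\le\frac{\sqrt2\,|\mu|}m,\qquad|\nabla\log\varphi(\mu-su_i)|\le\frac{s|\xi|}m+|\nabla s|\,|\langle\xi,u_i\rangle|.$$
They are locally dominated, so $f_v$ is locally Lipschitz into $L^2$. Since $|\xi|^2$ has variance $2D$ and $w^4\le w^2$, the Cauchy–Schwarz inequality gives
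$$\mathcal Z^{-1}\,\mathbb E_\xi[w^2|\xi|^2]\le D+\sqrt{2D/\mathcal Z}\le(\sqrt D+1)^2.$$

The function $f_v$ is the normalization of $w\sqrt{\varphi(\cdot-su_i)}$ to unit length. Normalizing multiplies the norm of each derivative by at most $\mathcal Z^{-1/2}$. Using $\mathbb E_\xi|\mu|^2=D+s^2$, we obtain
$$2\|\nabla f_v\|\le\frac{s(\sqrt D+1)}m+\frac{2s}{(1-c)m}+\frac{4(\sqrt D+s)}m\le\frac{\sqrt D}{m(1-c)^2}\Big(R+4+\frac{7R}{\sqrt D}\Big).\tag{9}$$

**Step 3. Averaging.** By (8), for $\lambda>1$,
$$\mathbb P(D/m^2>\lambda)\le k\big(e^{1-1/\lambda}/\lambda\big)^{D/2},\qquad\mathbb P\big((1-c)^{-1}>\lambda\big)\le k^2\big(2/\lambda-1/\lambda^2\big)^{(D-1)/2}.$$
Both bases are decreasing, smaller than one, and at most $e/\lambda$. Fix $\epsilon>0$ and integrate over $\lambda\ge1+\epsilon$. Since $D/\log k\to\infty$, these tails contribute $o(1)$ to every fixed moment.

Consequently, each fixed moment of $D/m^2$ and of $(1-c)^{-1}$ is at most $1+o(1)$. By the Cauchy–Schwarz inequality, $\mathbb E[Dm^{-2}(1-c)^{-4}]\le1+o(1)$. Squaring (9) bounds the cost by $(1+o(1))R^2=(2+o(1))\log k$. ∎

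### B.3 A certificate for the whole network

**Lemma 4.** Every fully connected architecture has a separating certificate of cost at most $C\mathcal E$. Under (W), there is one of cost at most $(2+o(1))\log N$.

*Proof.* The weights of a neuron are rearranged when an adjacent layer is permuted. We therefore identify a few neurons first and use them as references for the others.

**Step 1. Anchors.** Call a hidden layer *active* if $d_l\ge2$. Put $q_l=3+\lceil\log^2d_l\rceil$ for active layers, and $q_l=0$ for all other layers, including the input and output. The *anchors* of an active layer are its first
$$r_l=\min\{d_l,\ \max(q_{l-1},q_{l+1})\}$$
neurons. Every unit of an inactive layer is also an anchor.

Describe neuron $i$ of an active layer by the vector
$$\Big(b_i^{(l)},\ \ d_{l-1}^{-1/2}\sum_jW^{(l)}_{ij},\ \ d_{l+1}^{-1/2}\sum_jW^{(l+1)}_{ji}\Big)\in\mathbb R^3.$$
Within the layer, these $3d_l$ linear functionals are orthonormal. An element $g$ rearranges the vectors by $P_l$, whatever its other components are.

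Use these vectors to give each anchor of each active layer the tag of Lemma 2. We have $r_ld_l^{2/3}\le d_l+r_l^3$ and $q_l^3\le Cd_l$. The total cost is therefore at most $C\sum_{l\text{ active}}d_l$.

**Step 2. All neurons.** In an active layer $l$, the bias of a neuron and its weights to anchors in adjacent layers provide at least $\min(D_l,q_l)$ coordinates. Choose $D\ge3$ of them, in the same way for each neuron of the layer. Give every neuron a tag computed from these $D$-dimensional vectors. Let $\kappa$ be the product of all tags from both steps.

Suppose $\kappa_\theta\kappa_{g\theta}\not\equiv0$. The tags of Step 1 force $g$ to fix every anchor. It follows that $g$ rearranges the $D$-dimensional vectors of layer $l$ by $P_l$ without altering them. The tags of Step 2 then force each $P_l$ to be the identity. Thus $\kappa$ is separating.

**Step 3. Cost under (W).** Use Lemma 3 with $D=\min(D_l,q_l)$. Then $D/\log d_l\to\infty$ uniformly in $l$. The total cost is at most
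$$(2+o(1))\sum_ld_l\log d_l+C\sum_ld_l=(2+o(1))\log N.$$

**Step 4. Cost in general.** Put $y_l=(d_l!)^{1/n_l}$ and $\mathcal E_l=n_l(y_l^2-1)$. Since $\mathcal E_l\ge2\log d_l!\ge d_l\log d_l$, Step 1 costs at most $C\mathcal E$.

In Step 2, use Lemma 2 with $D=\min\{D_l,\ 3+\lceil\log d_l\rceil\}$. Then $D\le7\log d_l$, and layer $l$ costs at most $Cd_lD\,d_l^{2/D}$. There are two cases.

- If $D=3+\lceil\log d_l\rceil$, this cost is at most $Cd_l\log d_l\le C\mathcal E_l$.
- If $D=D_l$, then $y_l^2\ge d_l^{1/D}\ge e^{1/7}$ and $y_l^2\ge(d_l/e)^{2/D}\ge d_l^{2/D}/2$. The cost is at most $Cn_ly_l^2\le C\mathcal E_l$.

Summing over the layers completes the proof. ∎
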